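# Optimal Queue Design with Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Tercieux proved that, under a regular birth-and-death process, an optimal queue caps entry, serves agents first-come-first-served (FCFS), and gives them no information beyond recommendations. We keep their homogeneous agents, linear waiting costs and exponential service with concave rates, and allow i.i.d. interarrival times with any distribution on $(0,\infty)$ of finite mean. FCFS with no information remains optimal among all history-dependent, work-conserving mechanisms that have a steady state, and the agents' freedom to leave costs the designer nothing. In general the cap must fall with the time since the last arrival, so admitted agents may be removed. An ordinary cutoff is optimal if interarrival times have a nonincreasing hazard rate. For queue-dependent Poisson arrivals, we prove the original theorem under a weaker regularity condition, which holds whenever the arrival rate is at least the service rate at every queue length.

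**JEL Classification Numbers:** C61, D47, D83

## 1. Introduction

A queue works only if people are willing to wait in it. Its designer can choose whom to admit, whom to serve first and what to disclose, but she cannot stop anyone from walking out. Che and Tercieux (2023), henceforth CT, solve this design problem when arrivals and services form a birth-and-death process. Under a regularity condition, their main theorem says that it is optimal to admit agents up to a cutoff, never remove them, serve them by FCFS, and tell them nothing except whether to join and stay.

Many arrival streams are not memoryless. Scheduled arrivals are more even than Poisson arrivals, and other streams are burstier. The time since the last arrival, which we call the *clock*, then helps to predict the next arrival. The designer may want to use the clock to dismiss an agent whom she admitted earlier. That endangers incentives, since a waiting agent now risks leaving unserved.

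We show that FCFS with no information survives this difficulty. Assuming CT's payoffs and their regular service process, we prove three statements.

1. For every renewal arrival process with positive gaps of finite mean, FCFS with no information is optimal. In general it is combined with a *deadline policy*, under which each position in the queue is closed when the clock reaches that position's deadline.
2. If the gaps have a nonincreasing hazard rate, an ordinary cutoff suffices. With constant gaps, removal between arrivals can be necessary.
3. In CT's own model, their theorem holds under a strictly weaker condition on arrival rates.

CT establish incentives by showing that an agent's belief about his position improves over time in the likelihood-ratio order. Their argument starts from the explicit stationary distribution of a birth-and-death process, and it uses the fact that position alone determines an agent's prospects. Neither is available under a deadline policy.

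We instead fix a position and ask how long its occupant has waited. The key fact is that, conditional on the position being occupied, this time is stochastically smaller for positions further back. Agents who have waited longer than $t$ are therefore overrepresented near the front, where flow payoffs are highest. If agents break even on average, so do those who have waited longer than $t$.

This ordering is not automatic. At any instant the agent in front has waited longer than the one behind him, but different positions are occupied at different times. Indeed, Section 5 gives a periodic arrival sequence for which no incentive-compatible mechanism attains the break-even benchmark.

**Related Literature.** The closest paper is CT, from which we take the design problem and the strategy of solving a relaxed problem first. Che (2026) surveys this line of research using a model with Poisson arrivals. Lingenbrink and Iyer (2019) study information design in a Markovian queue, with FCFS given and no option to leave.

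Yechiali (1971, 1972) and Stidham (1978) extend Naor's (1969) analysis of admission control to renewal arrivals. The idea that it can then pay to admit an agent provisionally and dismiss him later appears in Mendelson and Yechiali (1981). These papers do not choose the discipline and the information subject to incentives to stay.

To solve the relaxed problem we rearrange the queue in last-come-first-served order, so that the marginal agent delays nobody. This device goes back to Simonovits (1976) and Hassin (1985). It is developed by Xu and Shanthikumar (1993) and Wang (2016), and Scarsini and Shmaya (2026) use the monotone coupling that appears in our Lemma A.2. We adapt it to removal in continuous time under a participation constraint. Our main contribution is the incentive result of Section 4.2.

## 2. Model and Preliminaries

**Agents' payoffs.** An agent who spends time $T$ in the system receives $VS-CT$, where $S\in\{0,1\}$ indicates whether he is served and $V,C>0$. An agent who is turned away has $T=S=0$. The provider earns $R>0$ per service. An agent's *age* is the time since he arrived, and his *position* is his rank in order of arrival among those present.

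**Primitive process.** With $N=k$ agents present, services are completed at rate $\mu_k$. We assume throughout that service is *regular* in CT's sense: $\mu_0=0<\mu_1$, the increments $q_k=\mu_k-\mu_{k-1}$ are nonnegative and nonincreasing, and $\bar\mu=\sup_k\mu_k<\infty$.

Concretely, service opportunities form a Poisson process of rate $\bar\mu$ with independent marks, uniform on $(0,\bar\mu]$. An opportunity completes a service if its mark is at most $\mu_N$.

We consider two kinds of arrivals.

**Definition 1.** Arrivals are **renewal** if the gaps between them are i.i.d., independent of the service opportunities, with a distribution $F$ on $(0,\infty)$ of mean $1/\lambda<\infty$. Atoms are allowed. We write $\bar F=1-F$.

**Definition 2.** Arrivals are **Markov** if they occur at rate $\lambda_k\ge0$ when $k$ agents are present, with $\lambda_0>0$. Let

$$\beta_k=\frac1{\mu_k}\sum_{n\ge k}\ \prod_{i=k}^{n-1}\frac{\lambda_i}{\mu_{i+1}}\in(0,\infty]$$

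be the mean time an uncontrolled queue takes to fall from $k$ to $k-1$. Markov arrivals are **weakly regular** if $(\mu_k-\lambda_k)\beta_{k+1}\le1$ for every $k\ge1$ with $\mu_k>\lambda_k$.

For Markov arrivals we use CT's design problem unchanged. The rest of this section states the problem for renewal arrivals.

**Designer's policy.** The system starts empty, with an arrival at time 0. Using the entire past and private randomization, the designer may at any time:

- turn away a newcomer or remove any agents;
- divide the total rate $\mu_N$ among those present, giving no group of $j$ agents more than $\mu_j$;
- send private messages.

As in CT, service is work conserving. **FCFS** serves position $j$ at rate $q_j$. Agents observe only their own age and their messages. Under **no information**, an agent is told only whether to join, stay or leave.

**Steady state.** We consider mechanisms for which the long-run expected service rate $\sigma$ and mean queue length $L<\infty$ exist, and for which an agent's experience, consisting of $T$, $S$ and his messages, has a long-run distribution. As in CT's general formulation, we require the conservation laws $\sigma=\lambda\Pr(S=1)$ and $L=\lambda\mathbb E T$.

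**Incentives.** An agent who is asked to join or stay must be willing to do so:

$$\mathbb E\big[VS-C(T-t)\ \big|\ T>t,\ \text{messages up to age }t\big]\ge0\quad\text{for all }t\ge0.\tag{IC}$$

**Problem statement.** For a weight $\alpha\in[0,1]$, problem $[P]$ is to maximize

$$W=(1-\alpha)R\sigma+\alpha(V\sigma-CL)$$

subject to (IC). Averaging (IC) at $t=0$ gives

$$V\sigma-CL\ge0.\tag{IR}$$

The relaxed problem $[P']$ maximizes $W$ over the same mechanisms subject only to (IR).

## 3. Scope of Applications

- **$GI/M/c$ queues.** Take $\mu_k=\min\{k,c\}\mu$ and any $F$. Servers may also have different speeds, and the load is unrestricted. Constant and Erlang gaps model scheduled or smoothed arrivals.
- **Bursty arrivals.** Mixtures of exponentials, and gamma and Weibull distributions of shape at most one, have nonincreasing hazard rates.
- **CT's environments.** CT require $\mu_k-\lambda_k$ to be nondecreasing in $k\ge1$. Weak regularity already follows if the positive part $(\mu_k-\lambda_k)^+$ is nondecreasing (Appendix B.2).
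- **Overloaded waiting lists.** If $\lambda_k\ge\mu_k$ for all $k\ge1$, weak regularity holds however $\lambda_k$ varies. For example, a long list may attract applicants at a rapidly growing rate, which CT's condition excludes.

## 4. Main Result

**Definition 3.** A **cutoff policy** with maximal length $K\in\mathbb Z_+\cup\{\infty\}$ admits a newcomer who finds at most $K-2$ agents. It admits one who finds $K-1$ agents with a fixed probability $x\in(0,1]$, turns away all others, and removes nobody.

A **deadline policy** is given by independent random variables $D_1\ge D_2\ge\cdots$ in $[0,\infty]$, all but finitely many identically zero. At each arrival the newcomer is placed last, the clock is reset to zero, and the deadlines are drawn afresh. An agent in position $j$ is sent away as soon as the clock is at least $D_j$. If an arrival coincides with a deadline, the arrival comes first.

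A deadline policy thus caps the queue at $\#\{j:D_j>a\}$ when the clock reads $a$, and it removes the most recent entrants first.

**Theorem 1.** *Assume that service is regular.*

*(i) For any renewal arrivals, $[P]$ and $[P']$ have the same value. It is attained by FCFS and no information, together with either a deadline policy with at most one random deadline or, in a case that arises only when $\alpha=0$, the policy that admits everyone.*

*(ii) If in addition $F$ has a nonincreasing hazard rate, this value is attained by FCFS, no information and a cutoff policy.*

*(iii) For weakly regular Markov arrivals, FCFS, no information and a cutoff policy solve CT's design problem.*

Part (iii) contains CT's Theorem 1. The theorem follows from Theorems 2 and 3 below, whose proofs are in the Appendix.

### 4.1 Optimality of Deadline Policies

**Theorem 2.** *With regular service and renewal arrivals, $[P']$ is solved by a deadline policy with at most one random deadline, or else $\alpha=0$ and it is solved by admitting everyone, with a positive recurrent queue. If $F$ has a nonincreasing hazard rate, $[P']$ is solved by a cutoff policy.*

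The relaxed problem depends on the number of agents present, not on their identities. We may therefore do the accounting as though newcomers had priority and the oldest agent were always the one removed. The designer's problem then becomes a single agent's problem of when to give up. That agent gives up sooner when more agents are ahead of him, which produces ordered deadlines.

For Markov arrivals we use CT's Theorem 2 instead. It states that, under regular service and for any $(\lambda_k)$, a cutoff policy solves their relaxed problem. That problem maximizes $W$ over queue-length distributions $(p_k)$ subject to (IR) and $\mu_{k+1}p_{k+1}\le\lambda_kp_k$. CT show that its value is an upper bound for their design problem.

### 4.2 Optimality of FCFS with No Information

In this subsection service is regular and follows FCFS, and one of the following holds:

- **(a)** arrivals are renewal and the policy is a deadline policy;
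- **(b)** arrivals are renewal, or Markov and weakly regular, and the policy is a cutoff policy. If $K=\infty$, the queue is positive recurrent and $L<\infty$.

The system regenerates whenever an arrival finds it empty, and cycles have finite mean. For a bounded queue with renewal arrivals, this is because each gap empties the system with probability bounded away from zero. A steady state therefore exists.

Let $G_j(t)$ be the long-run fraction of time during which position $j$ is held by an agent older than $t$. For positions with $G_j(0)>0$, let $\hat G_j(t)=G_j(t)/G_j(0)$.

**Lemma 1.** *Under (a) or (b), $\hat G_j(t)$ is nonincreasing in $j$ for every $t\ge0$.*

The flow payoff in position $j$ is $Vq_j-C$, which is also nonincreasing in $j$. Combining these two monotonicities gives the incentive result.

**Theorem 3.** *Under (a) or (b), FCFS with no information satisfies (IC) if and only if (IR) holds.*

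The policies in Section 4.1 solve the relaxed problems, so they satisfy (IR). By Theorem 3, FCFS with no information makes them incentive compatible. This proves Theorem 1.

## 5. Necessity of Removal and of a Restriction on Arrivals

The first proposition shows that part (ii) of Theorem 1 does not extend to every $F$. It is an instance of the gain from provisional admission studied by Mendelson and Yechiali (1981).

**Proposition 1.** *Let all gaps equal 1, let $\mu_k=1$ for $k\ge1$, and let $(V,C,\alpha)=(4,1,1)$. Every mechanism that sends agents away only at arrival instants is strictly suboptimal.*

The second shows that the renewal assumption cannot simply be dropped from part (i).

**Proposition 2.** *Let $\mu_k=1$ for $k\ge1$ and $(V,C,\alpha)=(3,1,0)$. There is a periodic arrival sequence for which no mechanism satisfying (IC) attains the value of $[P']$.*

## 6. Concluding Remarks

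Of CT's three prescriptions, FCFS and no information extend to arbitrary renewal arrivals, while never removing an agent does not. Theorem 3 also applies to deadline policies that are not optimal. A designer who picks deadlines for other reasons needs only to check that agents break even on average.

We have treated non-exponential gaps and queue-dependent arrival rates separately. Their combination, and non-exponential service, are not covered.

## References

Che, Y.-K. (2026): "Dynamic Market Design," arXiv:2601.00155.

Che, Y.-K., and O. Tercieux (2023): "Optimal Queue Design," arXiv:2307.07746.

Hassin, R. (1985): "On the Optimality of First Come Last Served Queues," *Econometrica*, 53.

Lingenbrink, D., and K. Iyer (2019): "Optimal Signaling Mechanisms in Unobservable Queues," *Operations Research*, 67.

Mendelson, H., and U. Yechiali (1981): "Controlling the GI/M/1 Queue by Conditional Acceptance of Customers," *European Journal of Operational Research*, 7.

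Naor, P. (1969): "The Regulation of Queue Size by Levying Tolls," *Econometrica*, 37.

Peskir, G., and A. Shiryaev (2006): *Optimal Stopping and Free-Boundary Problems*, Birkhäuser.

Scarsini, M., and E. Shmaya (2026): "A Characterization of Universally Optimal Queueing Regimes," arXiv:2401.13812.

Simonovits, A. (1976): "Self- and Social Optimization in Queues," *Studia Scientiarum Mathematicarum Hungarica*, 11.

Stidham, S. (1978): "Socially and Individually Optimal Control of Arrivals to a GI/M/1 Queue," *Management Science*, 24.

Wang, C.-L. (2016): "On Socially Optimal Queue Length," *Management Science*, 62.

Xu, S. H., and J. G. Shanthikumar (1993): "Optimal Expulsion Control—A Dual Approach to Admission Control of an Ordered-Entry System," *Operations Research*, 41.

Yechiali, U. (1971): "On Optimal Balking Rules and Toll Charges in the GI/M/1 Queuing Process," *Operations Research*, 19.

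Yechiali, U. (1972): "Customers' Optimal Joining Rules for the GI/M/s Queue," *Management Science*, 18.

# Appendix

## A. Proof of Theorem 2

### A.1 Reduction to a stopping problem

Given a mechanism, maintain a stack of *tokens*, with levels numbered from the top.

- At each arrival, put a new token on top.
- At a service with mark in $(\mu_{i-1},\mu_i]$, delete the token at level $i$ and call it served.
- When an agent is turned away or removed, delete the bottom token.

The stack always has height $N$. While a token remains, those above it can leave only by service. Its level $\ell$ therefore rises by one at each arrival and falls by one at rate $\mu_{\ell-1}$, and it is served at rate $q_\ell$. These dynamics do not depend on the mechanism, which decides only when the token is stopped.

The pair $(\ell,a)$ of level and clock is a right-continuous strong Markov process, with $a$ ranging over $\{a:\bar F(a)>0\}$. Let $\Theta$ be the time at which a token that is never stopped is served. All stopping times are capped at $\Theta$. They may use randomization or other information that does not help to predict the process. Put

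$$p(\tau)=\Pr(\tau=\Theta<\infty)=\mathbb E\int_0^\tau q_{\ell_s}\,ds,\qquad w(\tau)=\mathbb E\tau .$$

For $B>0$, let $\Delta^B_j(a)$ be the supremum of $Bp(\tau)-Cw(\tau)$ from the initial state $(j,a)$, and let $\Delta^B=\Delta^B_1(0)$. A rule that starts at $(1,0)$ and attains $\Delta^B$ is *$B$-optimal*.

**Lemma A.1.** *Every mechanism satisfies $B\sigma-CL\le\lambda\Delta^B$. Equality holds for a deadline policy or a finite cutoff policy if each token's rule, conditional on the history at its birth, is $B$-optimal.*

*Proof.* Fix a horizon $H$ and stop every remaining token at $H$. The sum of the tokens' payoffs is $B$ times the number of services, less $C\int_0^HN\,ds$. Conditional on the history at its birth, each token has expected payoff at most $\Delta^B$. The expected number of arrivals is $\lambda H+o(H)$, which gives the inequality.

For equality, sum over one regeneration cycle. Whether a token belongs to the cycle is known at its birth. The expected total payoff is therefore $\Delta^B$ times the expected number of tokens, and the renewal-reward theorem applies. ∎

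Under a deadline policy a token is stopped the first time $a\ge D_\ell$. If $\tau$ is this rule, the same cycle argument gives

$$\sigma=\lambda p(\tau),\qquad L=\lambda w(\tau).\tag{A.1}$$

Moreover, *a token stopped by this rule has $a=D_\ell$*. This is clear if $a=0$. If $a>0$, then just before stopping the level was some $\ell'\ge\ell$ and the clock was below $D_{\ell'}\le D_\ell$.

### A.2 Solving the stopping problem

Define $d_j(B)=\inf\{a:\Delta_j^B(a)=0\}$, with $\inf\emptyset=\infty$. Let $\tau_B$ be the first time that $a\ge d_\ell(B)$.

**Lemma A.2.**

1. *$\Delta^B_j(a)$ is nonincreasing in $j$, nondecreasing and continuous in $B$, and right-continuous in $a$. If $F$ has a nonincreasing hazard rate, it is nondecreasing in $a$.*
2. *For fixed $B$, $\Delta_j^B\equiv0$ for all large $j$. For fixed $j$, $d_j(B)=\infty$ for all large $B$.*
3. *If $\tau\le\tau'$, $\tau'$ is $B$-optimal, and $\Delta^B_\ell(a)=0$ at time $\tau$ on $\{\tau<\Theta\}$, then $\tau$ is $B$-optimal.*
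4. *$\tau_B$ is the smallest $B$-optimal rule, and $w(\tau_B)<\infty$.*

*Proof.* (1) Relabel the marks so that a token at level $j$ is served by marks in $(0,q_j]$ and lowered by marks in $(q_j,\mu_j]$. Run two tokens with the same arrivals and marks. Their levels stay ordered, and because $q_j$ is nonincreasing, the one with the smaller level is served no later. It can copy the other's stopping rule, which proves monotonicity in $j$.

Each rule's payoff is nondecreasing and 1-Lipschitz in $B$, so the same holds for the value. From a given state, the probability of an arrival or a service opportunity within time $\varepsilon$ tends to zero with $\varepsilon$. Hence $|\Delta^B_j(a+\varepsilon)-\Delta_j^B(a)|\le C\varepsilon+o(1)$.

If the hazard rate is nonincreasing, generate the arrivals for two initial clocks by thinning one planar Poisson process. Every arrival for the larger clock is then an arrival for the smaller one, and the clocks stay ordered. The token with the larger clock keeps a weakly smaller level, so the preceding comparison applies.

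(2) Since $q_j\to0$, we can choose $J$ with $Bq_j\le C/2$ for $j>J$. Set

$$f(j)=\Big(B-\frac{C\,(j-J)^+}{2\bar\mu}\Big)^+ .$$

Arrivals do not raise $f(\ell)$, and

$$q_j\big(B-f(j)\big)+\mu_{j-1}\big(f(j-1)-f(j)\big)\le C.$$

Thus $f(\ell_s)-C(s\wedge\Theta)$, with $f$ replaced by $B$ after service, is a supermartingale. It follows that $\Delta^B_j(a)\le f(j)$, which is zero for large $j$.

Next choose $n$ so that, from every clock, the next unit of time contains at most $n$ arrivals with probability at least $1/2$. Every opportunity with mark at most $\mu_1$ serves the token or lowers its level. With positive probability there are $j+n$ such opportunities in that unit of time. So a token at level at most $j$ is served within one unit of time with probability at least some $\varepsilon_j>0$, whatever the clock. This gives $\Delta^B_j(a)\ge B\varepsilon_j-C$.

(3) By the strong Markov property, the expected gain from continuing from $\tau$ to $\tau'$ is at most $\mathbb E[\Delta^B_{\ell_\tau}(a_\tau);\tau<\Theta]=0$.

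(4) Choose $j$ with $\Delta^B_{j+1}\equiv0$. Let $\rho$ be the first time the token is served or its level exceeds $j$. The bound $\varepsilon_j$ gives $\mathbb E\rho<\infty$, and the argument for (3) shows that stopping by $\rho$ loses nothing.

The gain process $\int_0^{s\wedge\rho}(Bq_{\ell_r}-C)\,dr$ is continuous and dominated by an integrable variable. For such a process, the first time it meets its Snell envelope, if almost surely finite, is the smallest optimal stopping time (Peskir and Shiryaev, 2006, Theorem 2.2). By the Markov property and the right-continuity in (1), the envelope exceeds the gain by $\Delta^B_\ell(a)$ before $\rho$. The smallest optimal rule therefore stops when $\Delta^B_\ell(a)$ first equals zero.

This rule is $\tau_B$. Indeed, $\Delta^B_\ell(a)=0$ implies $a\ge d_\ell(B)$. Conversely, the $d_j(B)$ are ordered by (1), so $\tau_B$ stops with $a=d_\ell(B)$, where $\Delta_\ell^B$ vanishes by right-continuity. ∎

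Thus $d(B)$ is a deadline policy and is nondecreasing in $B$. If the hazard rate is nonincreasing, every $d_j(B)$ is $0$ or $\infty$, so $d(B)$ is a cutoff policy with $x=1$.

### A.3 Meeting the participation constraint

Let $\phi(\tau)=Vp(\tau)-Cw(\tau)$, so that $\phi(\tau_V)=\Delta^V\ge0$. Let $B_0=V+(1-\alpha)R/\alpha$, with $B_0=\infty$ if $\alpha=0$.

**Case 1: $\alpha>0$ and $\phi(\tau_B)\ge0$ for all $B\in[V,B_0]$.** Here $W=\alpha(B_0\sigma-CL)$. By Lemma A.1 and (A.1), the policy $d(B_0)$ maximizes $W$ and satisfies (IR).

**Case 2: $\alpha=0$ and $\phi(\tau_B)\ge0$ for all $B\ge V$.** Then $w(\tau_B)\le V/C$. By Lemma A.2(2), $\tau_B\uparrow\Theta$ as $B\to\infty$, so $\mathbb E\Theta\le V/C$.

Admit everyone. The expected total waiting during the first $n$ gaps is then at most $nV/C$. The queue length found by arrivals is an irreducible Markov chain. If it were not positive recurrent, it would tend to infinity in probability. Since service rates are bounded, the expected waiting during the $n$th gap would then diverge, a contradiction.

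Hence the steady state exists, with $\sigma=\lambda$ and $L=\lambda\mathbb E\Theta$. It satisfies (IR) and attains the upper bound $W=R\lambda$.

**Case 3: $\phi(\tau_B)<0$ for some finite $B\in[V,B_0]$.** Let $B^*=\inf\{B\ge V:\phi(\tau_B)<0\}$, so $B^*\le B_0$. Define

$$d^-=d(B^*),\qquad d^+=\lim_{B\downarrow B^*}d(B),$$

and let $\tau^-\le\tau^+$ be the associated stopping rules.

First, $\phi(\tau^-)\ge0$. This is immediate if $B^*=V$. Otherwise, as $B\uparrow B^*$, the rules $\tau_B$ increase to a rule no larger than $\tau^-$. The limit is $B^*$-optimal by dominated convergence, so it equals $\tau^-$ by minimality. The inequality $\phi(\tau_B)\ge0$ passes to the limit.

Second, $\tau_B\downarrow\tau^+$ as $B\downarrow B^*$, because on $\{\tau^+<\Theta\}$ the level stays constant and the clock advances for a positive time after $\tau^+$. By dominated convergence and the definition of $B^*$, the rule $\tau^+$ is $B^*$-optimal and $\phi(\tau^+)\le0$.

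Third, $\Delta_j^{B^*}$ vanishes at $d_j^-$ and at $d_j^+$ whenever these are finite. For $d_j^+$, use $0\le\Delta^{B^*}_j(d_j(B))\le\Delta^B_j(d_j(B))=0$ and right-continuity.

Now move from $d^-$ to $d^+$ one position at a time. At stage $i$, set $D_j=d_j^+$ for $j<i$ and $D_j=d_j^-$ for $j>i$. Let $D_i$ equal $d_i^+$ with a probability that rises from 0 to 1, and $d_i^-$ otherwise. There are finitely many stages, and the deadlines remain ordered. Every token stops no later than $\tau^+$, and only where $\Delta^{B^*}_\ell(a)=0$. Its rule is therefore $B^*$-optimal by Lemma A.2(3).

If the hazard rate is nonincreasing, $d^-$ and $d^+$ are cutoffs $K^-\le K^+$. In that case connect them instead by cutoff policies, raising $x$ from 0 to 1 at each successive maximal length. A token is then stopped no later than $\tau^+$, and only at clock zero and at a level above $K^-$. Its rule is again $B^*$-optimal.

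Along either path $(\sigma,L)$ is continuous. Indeed, the queue length at arrivals is a finite Markov chain with one recurrent class, whose transition probabilities and expected rewards per gap vary continuously. Since $V\sigma-CL$ starts nonnegative and ends nonpositive, some policy on the path satisfies

$$V\sigma^*-CL^*=0,\qquad B^*\sigma^*-CL^*=\lambda\Delta^{B^*}.$$

Take any mechanism with $\Phi=V\sigma-CL\ge0$. Lemma A.1 gives $\Phi\le(B^*-V)(\sigma^*-\sigma)$. If $B^*>V$, then $\sigma\le\sigma^*$, and $B^*\le B_0$ yields $\alpha\Phi\le(1-\alpha)R(\sigma^*-\sigma)$. Hence $W\le(1-\alpha)R\sigma^*$, so our policy is optimal.

If $B^*=V$, then $0\le\Delta^V=\phi(\tau^+)\le0$, and we use $d^+$ itself. By Lemma A.1, any mechanism satisfying (IR) has $\Phi=0$ and, for $B>V$,

$$(B-V)\sigma\le\lambda\big[(B-V)p(\tau_B)+\phi(\tau_B)\big]\le\lambda(B-V)p(\tau_B).$$

Letting $B\downarrow V$ gives $\sigma\le\lambda p(\tau^+)$, so $d^+$ is optimal. ∎

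## B. Proofs from Section 4.2

### B.1 Spells

A *$j$-spell* begins when a newcomer takes position $j$ and ends when the queue length next falls below $j$. Under a deadline policy it begins before the new deadlines are applied, so it may end at once. Successive $j$-spells are i.i.d. Let $b_j$ be their mean length, and let $m_j$ be their mean number of arrivals, counting the initial one.

**Lemma B.1.** *With renewal arrivals and a deadline or cutoff policy, $b_j$ and $m_j$ are nonincreasing in $j$.*

*Proof.* Start a $j$-spell with queue length $N$ and a $(j+1)$-spell with queue length $N'$. Both clocks are zero. Use the same gaps, marks, deadlines and admission lotteries. Put $Q=N-j$ and $Q'=N'-j-1$. Both start at zero, and we claim that $Q'\le Q$ throughout.

If $Q'<Q$, a single arrival or service opportunity cannot reverse the order. If $Q'=Q$, then $N'>N$. A service in the first queue then implies one in the second, and an admission to the second implies one to the first. Finally, a common cap $k$ replaces $Q$ and $Q'$ by $\min\{Q,k-j\}$ and $\min\{Q',k-j-1\}$, which preserves the order. So the $(j+1)$-spell ends no later. ∎

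### B.2 Proof of Lemma 1 for cutoff policies

Let $K\le\infty$ be the supremum of the occupied positions.

**Spell lengths.** For renewal arrivals, $b_j$ is nonincreasing by Lemma B.1. For Markov arrivals, let $\tilde\lambda_j\le\lambda_j$ be the admission rate at length $j$. Then $b_j$ is given by the formula for $\beta_j$ with $\tilde\lambda$ in place of $\lambda$. Hence $b_j\le\beta_j$ and $\mu_jb_j=1+\tilde\lambda_jb_{j+1}$, so

$$b_j\ge b_{j+1}\iff(\mu_j-\tilde\lambda_j)\,b_{j+1}\le1 .$$

For $j\le K-2$ we have $\tilde\lambda_j=\lambda_j$, and weak regularity gives this inequality. For $j=K-1$ it follows from $b_K=1/\mu_K$.

We also verify the sufficient condition of Section 3. Suppose that $(\mu_i-\lambda_i)^+$ is nondecreasing and $\delta=\mu_k-\lambda_k>0$. For each $i>k$, the map $b\mapsto(1+\lambda_ib)/\mu_i$ sends $[0,1/\delta]$ into itself. Every partial sum of $\beta_{k+1}$ is a composition of these maps evaluated at zero. Thus $\beta_{k+1}\le1/\delta$, which is weak regularity.

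**Ages.** The agents older than $t$ are the survivors among those present $t$ time units earlier. They hold the first positions, so their number evolves as a pure death process with rates $\mu_k$. Therefore

$$G_j'=-\mu_j(G_j-G_{j+1}).$$

Let $\vartheta_j=G_{j+1}(0)/G_j(0)$. The $j$-spells fill a fraction $G_j(0)$ of time and end at long-run rate $\mu_j(G_j(0)-G_{j+1}(0))$. Hence $\mu_j(1-\vartheta_j)=1/b_j$. For $j<K$, the difference $e_j=\hat G_j-\hat G_{j+1}$ then satisfies $e_j(0)=0$ and

$$e_j'=-\mu_je_j+\Big(\frac1{b_{j+1}}-\frac1{b_j}\Big)\hat G_{j+1}+\mu_{j+1}\vartheta_{j+1}e_{j+1},$$

where the last term is absent if $j+1=K$. The middle term is nonnegative. So $\eta(t)=\sup_j\max\{-e_j(t),0\}$, which is at most 1, satisfies $\eta(t)\le\bar\mu\int_0^t\eta$. Grönwall's inequality gives $\eta\equiv0$. ∎

### B.3 Proof of Lemma 1 for deadline policies

Steps 1–4 order the ages at arrival instants. Step 5 passes to time averages.

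Let $s_j(a)=\Pr(D_j>a)$. The deadlines are independent and ordered, so

$$s_{j+1}(a)>0\implies s_j(a)=1.\tag{B.1}$$

Let $\Pr^0$ be the steady-state law at an arrival, after the newcomer is placed and before the new deadlines are applied. Put $u_j=\Pr^0(N\ge j)$. Let $K$ be the largest $j$ with $u_j>0$ and $s_j(0)>0$. If there is none, nobody waits and there is nothing to prove. Otherwise $G_j(0)>0$ exactly for $j\le K$, and all vectors below are indexed by $1,\dots,K$.

**Step 1: $\theta_j=u_{j+1}/u_j$ is nonincreasing in $j$.** An arrival belongs to a $j$-spell if it makes $N\ge j$, and it starts one if it makes $N=j$. Thus $u_j=(u_j-u_{j+1})m_j$, that is, $\theta_j=1-1/m_j$. Now apply Lemma B.1.

**Step 2: evolution between arrivals.** Consider a group of agents who hold the first $Z_0$ positions at an arrival, where $Z_0$ is determined by the past. Let $Z(a)$ be the number of them still present at clock $a$, given no further arrival. Let $\xi_j(a)$ be the probability that $Z(a)\ge j$ when $D_1,\dots,D_j$ are replaced by $\infty$.

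The event $Z(a)\ge j$ requires $D_j>a$, and in that case the first $j$ deadlines have played no role. By independence, $\Pr(Z(a)\ge j)=s_j(a)\xi_j(a)$. Without those deadlines, $Z$ falls below $j$ only through a service when $Z=j$. So, almost everywhere,

$$\xi_j'=-\mu_j(\xi_j-s_{j+1}\xi_{j+1}),\qquad\xi_j(0)={\Pr}^0(Z_0\ge j).\tag{B.2}$$

The term $s_{K+1}\xi_{K+1}$ is zero.

Write $y_j>0$ for the solution when the group is the whole queue, so $y_j(0)=u_j$. Define

$$\chi_j=\frac{s_{j+1}y_{j+1}}{y_j}\in[0,1],\qquad\kappa_j=\mu_j(1-\chi_j).$$

Then $\chi_K=0$, $\chi_j(0)\le\theta_j$ and $y_j'=-\kappa_jy_j$. By (B.1),

$$s_{j+1}y_{j+1}=\chi_j\,s_jy_j.\tag{B.3}$$

**Step 3: each $\chi_j$ is nonincreasing in $a$.** We use downward induction from $j=K$. Suppose that $\chi_{j+1}$ is nonincreasing, so that $\kappa_{j+1}$ is nondecreasing. Since

$$(y_{j+1}/y_j)'=(\kappa_j-\kappa_{j+1})\,y_{j+1}/y_j$$

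and $s_{j+1}$ is nonincreasing, it suffices to show that $\kappa_j\le\kappa_{j+1}$.

Where $s_{j+1}<1$, (B.1) gives $s_{j+2}=0$, so $\kappa_{j+1}=\mu_{j+1}\ge\kappa_j$. The set where $s_{j+1}=1$ is an initial interval. If it is nonempty, then on it

$$\kappa_j'=\mu_j\chi_j(\kappa_{j+1}-\kappa_j),$$

and Step 1 gives

$$\kappa_j(0)=\mu_j(1-\theta_j)\le\mu_{j+1}(1-\theta_{j+1})\le\kappa_{j+1}(0).$$

Solving the linear equation expresses $\kappa_j(a)$ as a weighted average of $\kappa_j(0)$ and the values of $\kappa_{j+1}$ on $[0,a]$. All of these are at most $\kappa_{j+1}(a)$, which completes the induction.

In particular $\chi_j(a)\le\theta_j$. By (B.3),

$$r_j(a):=\frac{s_j(a)y_j(a)}{u_j}\in[0,1]\quad\text{is nonincreasing in }j.\tag{B.4}$$

**Step 4: ages are ordered at arrivals.** For real $v$, let $h_j(v)$ be the $\Pr^0$-probability that the occupant of position $j$ is older than $v$, given $N\ge j$. It equals 1 for $v<0$. We show that it is nonincreasing in $j$.

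Apply (B.2) to the group older than $v$, and put $z_j=\xi_j/y_j$. Then

$$z_j'=-\mu_j\chi_j(z_j-z_{j+1}),\qquad z(0)=h(v).\tag{B.5}$$

Write the solution as $z(a)=M(a)h(v)$. The matrix $M(a)$ is nonnegative with unit row sums, because the coefficient matrix of (B.5) has nonnegative off-diagonal entries and zero row sums. It also maps nonincreasing vectors to nonincreasing vectors, because the differences $e_j=z_j-z_{j+1}$ satisfy

$$e_j'=-\mu_j\chi_je_j+\mu_{j+1}\chi_{j+1}e_{j+1},$$

which preserves nonnegativity.

Condition on the length $a$ of the preceding gap. For $v\ge0$, the agents now older than $v$ are the survivors of those who were older than $v-a$ at the previous arrival. Stationarity gives

$$h_j(v)=\int r_j(a-)\,\big[M(a)h(v-a)\big]_j\,F(da),\qquad v\ge0.\tag{B.6}$$

The left limit reflects the convention that arrivals precede deadlines.

Start from $h_j^0(v)=\mathbf 1\{v<0\}$ and iterate (B.6), keeping the value 1 for $v<0$. By (B.4) and the properties of $M$, every iterate $h^n(v)$ is nonnegative and nonincreasing in $j$. By induction, $\max_j|h_j(v)-h_j^n(v)|$ is at most the probability that $n$ gaps sum to at most $v$. This tends to zero, which proves the claim.

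**Step 5: ages are ordered in time average.** Fix $t\ge0$ and put $\zeta(a)=M(a)h(t-a)$. Then $\zeta_j(a)\in[0,1]$ is the probability that the occupant of position $j$ is older than $t$, given that the position is occupied at clock $a$. By Step 4, $\zeta_j\ge\zeta_{j+1}$.

This does not yet prove the lemma, because different positions weight the clock differently and $\zeta_j$ need not be monotone in $a$. What we can control is how fast it falls. Since $h(t-a)$ is nondecreasing in $a$ and $M\ge0$, the product rule and (B.5) give, as an inequality between measures,

$$d\zeta_j\ \ge\ -\mu_j\chi_j(\zeta_j-\zeta_{j+1})\,da.\tag{B.7}$$

Fix $j<K$ and let $\omega=\bar Fs_j$, a nonincreasing function. The clock has long-run density $\lambda\bar F$. Using (B.3),

$$G_j(t)=\lambda\int_0^\infty\omega y_j\zeta_j\,da,\qquad G_{j+1}(t)=\lambda\int_0^\infty\omega y_j\chi_j\zeta_{j+1}\,da.$$

The same formulas with $\zeta\equiv1$ give $G_j(0)$ and $G_{j+1}(0)$. Set $\bar\chi=G_{j+1}(0)/G_j(0)\le1$ and

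$$\Lambda(a)=\int_a^\infty\omega y_j(\bar\chi-\chi_j)\,da'.$$

Then $\Lambda(0)=\Lambda(\infty)=0$. By Step 3 the integrand changes sign at most once, from negative to positive, so $\Lambda\ge0$. Moreover,

$$\mu_j\Lambda(a)\le\int_a^\infty\omega\,\mu_j(1-\chi_j)y_j\,da'=\int_a^\infty\omega\,(-y_j')\,da'\le\omega(a)y_j(a).\tag{B.8}$$

Integrate by parts. The boundary terms vanish because $\zeta_j$ is bounded. By (B.7) and (B.8),

$$\int_0^\infty\omega y_j(\bar\chi-\chi_j)\zeta_j\,da=\int_0^\infty\Lambda\,d\zeta_j\ \ge\ -\int_0^\infty\omega y_j\chi_j(\zeta_j-\zeta_{j+1})\,da .$$

Rearranging gives $\bar\chi\,G_j(t)\ge G_{j+1}(t)$, which is $\hat G_j(t)\ge\hat G_{j+1}(t)$. ∎

### B.4 Proof of Theorem 3

Condition (IC) implies (IR) by averaging at $t=0$. For the converse, put $c_j=Vq_j-C$, the expected flow payoff in position $j$.

Over one regeneration cycle, add up the payoffs that agents earn after age $t$, first by agent and then by position. This shows that $\mathbb E[VS-C(T-t);\,T>t]$ is a positive multiple of $\sum_jc_jG_j(t)$. The sum converges absolutely because $\sum_jG_j(0)=L<\infty$. Under no information, (IC) therefore says that this sum is nonnegative for all $t$.

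That is immediate if $c_j\ge0$ at every occupied position. Otherwise let $j^*$ be the first position with $c_{j^*}<0$. Since $c_j$ is nonincreasing, Lemma 1 gives $c_j\big(\hat G_j(t)-\hat G_{j^*}(t)\big)\ge0$ at every occupied position. Consequently

$$\sum_jc_jG_j(t)\ \ge\ \hat G_{j^*}(t)\sum_jc_jG_j(0)=\hat G_{j^*}(t)\,(V\sigma-CL)\ \ge\ 0.\qquad∎$$

## C. Proofs from Section 5

### C.1 Proof of Proposition 1

Under the mechanisms in question, tokens are stopped only at arrivals. The proof of Lemma A.1, with integer horizons, bounds $W$ by the value of this restricted stopping problem with $B=4$.

Let $\Pi$ be Poisson with mean 1. Starting from level $j$, the expected payoff over one gap is

$$g_j=4\Pr(\Pi\ge j)-\mathbb E\min\{\Pi,j\}.$$

It is decreasing in $j$, with $g_2=2-5/e$ and $g_3=1-9/(2e)$. The Bellman equation is

$$v_j=\max\Big\{0,\ g_j+\sum_{i<j}\Pr(\Pi=i)\,v_{j-i+1}\Big\}.$$

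It is solved by $v_2=(2e-5)/(e-1)\approx0.254$, $v_1=g_1+v_2/e$, and $v_j=0$ for $j\ge3$, since $g_3+v_2<0$. This bounded nonnegative solution is an upper bound on every restricted rule's payoff. The rule that stops at level 3 attains it.

Under that rule, a token at level 2 with time $\varepsilon$ left before the next arrival has continuation payoff

$$-(1-v_2)\varepsilon+O(\varepsilon^2).$$

This is negative for small $\varepsilon$, and the state is reached with positive probability. Stopping there is a strict improvement, so $\Delta^V>v_1$. By Case 1 of Appendix A.3 and Theorem 3, the value of $[P]$ is $\Delta^V$. ∎

### C.2 Proof of Proposition 2

Let each period contain 3600 isolated arrivals and one cluster of 60 arrivals within one unit of time. Separate these groups by quiet intervals of length $H$.

Suppose everyone is admitted. The backlog at the start of a group is bounded by the maximum of a random walk whose steps are a sum of 60 unit exponentials minus $H$. Its mean vanishes as $H\to\infty$. Hence

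$$\mathbb ET\le\frac{3600+(1+\dots+60)}{3660}+o(1)<3$$

for large $H$. Serving everyone then satisfies (IR), and the value of $[P']$ is $R\lambda$.

A mechanism that attains this value has $\Pr(S=1)=1$. If it also satisfies (IC), then $\mathbb E(T-t)^+\le3\Pr(T>t)$ for all $t$. Taking $t=0$ gives $\mathbb ET\le3$, and integrating over $t$ gives $\mathbb ET^2\le6\,\mathbb ET\le18$.

However, the $k$th member of a cluster to be served needs at least $k$ service opportunities after the cluster begins. His time in the system is at least $(E_k-1)^+$, where $E_k$ is a sum of $k$ unit exponentials. By Jensen's inequality this has second moment at least $(k-1)^2$. All but a vanishing fraction of clusters are served completely, so

$$\mathbb ET^2\ge\frac1{3660}\sum_{k=1}^{60}(k-1)^2=\frac{70210}{3660}>18,$$

a contradiction. ∎
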